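\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{A time-varying maximum norm with applications to asynchronous bipartite tracking over signed networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shi, Zheng, Shao and Cheng studied second-order agents that follow a leader of constant velocity over a fixed signed digraph, each agent communicating at least once in every $h$ steps. Their theorem states that, under explicit conditions on the gain, bipartite tracking holds if and only if the digraph is structurally balanced and every follower is reachable from the leader. The original proof estimates long products of super-stochastic matrices by composing directed edge sets. We give a short, self-contained proof that uses neither products nor compositions: the tracking error contracts at every step in one explicit weighted maximum norm. The proof covers a strictly larger range of gains and gives a convergence rate. We also give short proofs of the corresponding theorems for a static leader (first-order agents, and second-order agents damped at every step) and of the product bound for super-stochastic matrices.
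\end{abstract}

\noindent\textbf{Key words.} Multi-agent systems, bipartite tracking, asynchronous interactions, weighted maximum norm, super-stochastic matrix.

\section{Introduction}\label{sec:1}

In a consensus problem, the members of a multi-agent system (MAS) try to agree on a state by using only their neighbors' information. When some of the relations are competitive, the network is described by a signed digraph. Altafini \cite{Altafini} showed that a structurally balanced network becomes a cooperative one after the signs of the states in one of its two groups are reversed. In the presence of a leader, the natural goal is therefore bipartite tracking: one group approaches the state of the leader, and the other approaches its negative.

If the agents communicate according to their own clocks, the error system is time-varying, and it is usually analyzed through matrix products. Cao \emph{et al.}~\cite{Cao} studied products of stochastic matrices by composing digraphs. Shi \emph{et al.}~\cite{Shi} developed such a method for sub-stochastic matrices and for super-stochastic matrices, which are nonnegative and may have row sums above one. Related product arguments were used by Shao \emph{et al.}~\cite{Shao} for general linear agents, and in \cite{ShiOpinion} for opinion dynamics.

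We take the main theorem of \cite{Shi} to be Theorem~5.5, on asynchronous second-order agents with an active leader. (All numbers refer to the arXiv version.) It is the asynchronous result for which super-stochastic matrices are used, and the later results on lossy links, random networks and matrix disturbance appeal to its proof. That proof runs through Theorems~2.8 and~2.11 and Lemmas~5.2--5.4 of \cite{Shi}. It majorizes each error matrix by a super-stochastic matrix, attaches a digraph on $2n+1$ vertices to each majorant, and composes $Ph$ of these digraphs. It then follows two families of row sums through a product of $Ph$ factors. Here $n$ is the number of followers, $P$ is their largest distance from the leader, and $h$ bounds the gaps between communications. We know of no other proof of the theorem.

The purpose of this paper is to replace that argument by a one-step estimate. The contributions are as follows.
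\begin{enumerate}
\item[I)] Let $L$ be the grounded Laplacian of the absolute edge weights, $\beta$ the gain and $\tau$ the step-size. When all followers are reachable, we give follower $v_i$ the weight
\[
h\,[L^{-1}\one]_i-\beta\tau\cdot(\text{number of steps until $v_i$ next communicates}).
\]
The weight of a silent follower grows, which pays for the possible growth of its error. One communication pays for resetting the weight. Convergence then comes down to the two inequalities in \eqref{eq:step}.

\item[II)] On a structurally balanced digraph with all followers reachable, we obtain exponential tracking whenever $2h\|L^{-1}\one\|_\infty<\beta^2$ and $\beta\tau d_M\le1$, where $d_M$ is the largest absolute in-degree (Theorem~\ref{thm:main}). The gain conditions of \cite{Shi} imply these, so its theorem follows in full (Theorem~\ref{thm:shi}). The necessity of both graph conditions is read off from a single trajectory.

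\item[III)] The vector $L^{-1}\one$ also yields Theorems~3.3 and~4.3 of \cite{Shi}, the latter for the protocol analyzed there, in which damping acts at every step. Separately, we derive the product bound \cite[Theorem~2.8]{Shi} from a telescoping sum.
\end{enumerate}

The ingredients have well-known sources. The sign change is from \cite{Altafini}, and the error coordinates are those of \cite{Shi} up to scaling. Weighted maximum norms for asynchronous iterations go back to Chazan and Miranker \cite{CM}. The use of expected absorption times, such as $L^{-1}\one$, as weights is standard in dynamic programming \cite{BT}. Lemma~\ref{lem:max} is a form of the classical maximum principle for weakly chained diagonally dominant matrices; see \cite{Azimzadeh} for its history. Clock-dependent Lyapunov functions for positive systems appear in the work of Briat \cite{Briat1,Briat2}. What we add is the explicit weight above and the resulting proof. No result from these works is assumed.

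Section~\ref{sec:2} introduces the setting and the weight, and Section~\ref{sec:3} proves the main theorem. These two sections contain its entire proof. Section~\ref{sec:4} treats a static leader, Section~\ref{sec:5} proves the product bound, and Section~\ref{sec:6} concludes. The general linear model and Part~II of \cite{Shi} are not considered.

\section{Preliminaries}\label{sec:2}

\subsection{Matrix notations}

Absolute values of vectors and matrices, and inequalities between them, are entrywise. We write $\one$ for the all-ones vector, $I$ for the identity matrix, and $\|\cdot\|_\infty$ for the maximum norm and the matrix norm it induces. The agents' states may lie in $\mathbb{R}^p$. Every protocol below acts on each coordinate separately, so we take $p=1$.

\subsection{Signed digraph}

The network consists of a leader $v_0$ and followers $v_1,\ldots,v_n$. For $1\le i\le n$ and $0\le j\le n$, there is an edge from $v_j$ to $v_i$ when the real weight $a_{ij}$ is nonzero. Fix a partition of the agents into groups $\mathscr{V}_1\ni v_0$ and $\mathscr{V}_2$, and let $\kappa_i=1$ on $\mathscr{V}_1$ and $\kappa_i=-1$ on $\mathscr{V}_2$. The two conditions on the topology are:
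\begin{enumerate}
\item[\textbf{C1}.] The digraph is structurally balanced with these groups: $\kappa_i\kappa_ja_{ij}=|a_{ij}|$ for all $i,j$.
\item[\textbf{C2}.] Every follower can be reached from $v_0$ by a directed path.
\end{enumerate}
Define the local disagreement $\Delta_i$ and the $n\times n$ matrix $L$ by
\[
\Delta_ix=\sum_{j=0}^n|a_{ij}|\big[\sgn(a_{ij})x_j-x_i\big],\qquad
[Ly]_i=\sum_{j=0}^n|a_{ij}|(y_i-y_j)\quad\text{with } y_0=0.
\]
Under \textbf{C1} they are related by
\begin{equation}\label{eq:gauge}
\kappa_i\Delta_ix=-[Le]_i,\qquad\text{where } e_j=\kappa_jx_j-x_0 .
\end{equation}
Let $d_M=\max_i\sum_{j=0}^n|a_{ij}|$. Under \textbf{C2}, let $b_m$ be the smallest nonzero $|a_{i0}|$, and let $P$ be the largest directed distance from $v_0$ to a follower. Let $\nu\in(0,1]$ be the minimum of $|a_{ij}|/d_M$ over the edges between distinct followers, with $\nu=1$ if there are none.

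\subsection{Asynchronous setting}

Step $k=0,1,2,\ldots$ takes place at time $k\tau$, where $\tau>0$. Each follower communicates at least once in any $h$ consecutive steps, and the schedule is otherwise arbitrary. Let $t_i(k)\in\{0,\ldots,h-1\}$ be the least $t\ge0$ such that $v_i$ communicates at step $k+t$. Let $S(k)$ be the diagonal matrix with $S_{ii}(k)=1$ if $v_i$ communicates at step $k$, and $S_{ii}(k)=0$ if it is silent.

\subsection{Some results about the weight vector}

\begin{lemma}\label{lem:max}
Under \textbf{C2}, the matrix $L$ is invertible, the vector $w=L^{-1}\one$ is nonnegative, and
\[
\mu:=\|w\|_\infty\le\frac{P}{b_m\nu^{P-1}}.
\]
\end{lemma}

\begin{proof}
We show that, for $c\ge0$,
\begin{equation}\label{eq:max}
Ly\le c\one\quad\Longrightarrow\quad y\le\frac{cP}{b_m\nu^{P-1}}\one .
\end{equation}
We may assume that $\bar y=\max_iy_i>0$. Put $r_j=\bar y-y_j\ge0$ for $0\le j\le n$. Row $i$ of the hypothesis reads $\sum_j|a_{ij}|(r_j-r_i)\le c$, so
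\[
|a_{ij}|\,r_j\le c+d_Mr_i\qquad\text{for every } j.
\]
Start at a follower with $r_i=0$ and go back to the leader along a shortest path. A step from $v_i$ to a follower $v_j$ gives $d_Mr_j\le(c+d_Mr_i)/\nu$, so after $l$ such steps $d_Mr_j\le lc\nu^{-l}$. The step to the leader comes after $l\le P-1$ of them and gives $b_m\bar y=b_mr_0\le Pc\nu^{1-P}$. This is \eqref{eq:max}.

With $c=0$, \eqref{eq:max} shows that $Ly=0$ forces $\pm y\le0$, so $L$ is invertible. It also shows that $-w\le0$. With $c=1$ it gives the bound on $\mu$.
\end{proof}

The next lemma is the key to the proof.

\begin{lemma}\label{lem:clock}
Assume \textbf{C2} and $0<\eta\le1/d_M$, and put
\[
M(k)=I-\eta S(k)L,\qquad W_i(k)=hw_i-\eta\,t_i(k).
\]
Then $M(k)\ge0$, $\ \eta\one\le W(k)\le h\mu\one$, and
\begin{equation}\label{eq:clock}
M(k)W(k)\le W(k+1)-\eta\one .
\end{equation}
\end{lemma}

\begin{proof}
Each row of $M(k)$ is a row of $I$ or of $I-\eta L$, and both matrices are nonnegative. Also $w-\eta\one=(I-\eta L)w\ge0$, which gives the bounds on $W(k)$ since $0\le t_i(k)\le h-1$.

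If $v_i$ is silent at step $k$, then $t_i(k+1)=t_i(k)-1$, and row $i$ of \eqref{eq:clock} is an equality. If $v_i$ communicates, then $W(k)\le hw$ and $t_i(k+1)\le h-1$ give
\[
[M(k)W(k)]_i\le h[(I-\eta L)w]_i=hw_i-h\eta\le W_i(k+1)-\eta .\qedhere
\]
\end{proof}

\section{Bipartite tracking of asynchronous second-order MASs with an active leader}\label{sec:3}

The leader has a constant velocity $\vartheta_0$, so that $x_0(k+1)=x_0(k)+\tau\vartheta_0$. The followers obey
\begin{equation}\label{eq:model}
x_i(k+1)=x_i(k)+\tau\vartheta_i(k),\qquad \vartheta_i(k+1)=\vartheta_i(k)+\tau u_i(k),
\end{equation}
and use the protocol \cite[(5.3)]{Shi} with gain $\beta>0$:
\begin{equation}\label{eq:protocol}
u_i(k)=S_{ii}(k)\big[\Delta_ix(k)+\beta\Delta_i\vartheta(k)\big].
\end{equation}

\begin{definition}\label{def:track}
Bipartite tracking is achieved if, for all initial states of the leader and the followers, the errors $e_i(k)=\kappa_ix_i(k)-x_0(k)$ and $f_i(k)=\kappa_i\vartheta_i(k)-\vartheta_0$ tend to zero for every $i$.
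\end{definition}

Put $z=e+\beta f$, $\eps=\tau/\beta$ and $\eta=\beta\tau$. Under \textbf{C1}, identity \eqref{eq:gauge} gives $e(k+1)=e(k)+\tau f(k)$ and $f(k+1)=f(k)-\tau S(k)Lz(k)$. Since $\tau f=\eps(z-e)$, the error system is
\begin{equation}\label{eq:error}
\begin{aligned}
e(k+1)&=(1-\eps)e(k)+\eps z(k),\\
z(k+1)&=M(k)z(k)+\eps\big[z(k)-e(k)\big].
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:main}
Consider system \eqref{eq:model} with protocol \eqref{eq:protocol}. If \textbf{C1} and \textbf{C2} hold and
\begin{equation}\label{eq:gain}
\sqrt{2h\mu}<\beta\le\frac1{\tau d_M},
\end{equation}
then bipartite tracking is achieved, and the errors are $O(\lambda^k)$ with
\[
\lambda=1-\frac\tau\beta\Big(1-\frac{2h\mu}{\beta^2}\Big)\in(0,1).
\]
Conversely, for any $\beta>0$, bipartite tracking implies \textbf{C1} and \textbf{C2}.
\end{theorem}

\begin{proof}
\emph{\underline{Sufficiency}}: Put $K=\beta^2/2$ and $\delta=\eps(K-h\mu)>0$, so that $\eta=2\eps K$ and $\lambda=1-\delta/K$. By Lemma~\ref{lem:clock} we have $\eta\le h\mu<K$. Hence $\eps<1/2$ and $0<\lambda<1$. Suppose that, for some $c\ge0$,
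\begin{equation}\label{eq:box}
|e(k)|\le cK\one,\qquad |z(k)|\le cW(k).
\end{equation}
Then \eqref{eq:error} and Lemma~\ref{lem:clock} give
\begin{equation}\label{eq:step}
\begin{aligned}
|e(k+1)|&\le c\big[(1-\eps)K+\eps h\mu\big]\one=c(K-\delta)\one,\\
|z(k+1)|&\le c\big[W(k+1)-2\eps K\one+\eps(h\mu+K)\one\big]=c\big[W(k+1)-\delta\one\big].
\end{aligned}
\end{equation}
Since $W(k+1)\le K\one$, it follows that \eqref{eq:box} holds at step $k+1$ with $\lambda c$ in place of $c$. It holds at step $0$ for some $c$, because $W(0)\ge\eta\one$. Therefore $e$, $z$ and $f=(z-e)/\beta$ are all $O(\lambda^k)$.

\emph{\underline{Necessity}}: Let the leader rest at $x_0=1$, and start every follower at rest at the origin. Tracking means that $x_i(k)\to\kappa_i$ and $\vartheta_i(k)\to0$. Followers that are unreachable from the leader hear only one another, so they stay at the origin. Hence there are none, which is \textbf{C2}.

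Next, $\tau u_i(k)=\vartheta_i(k+1)-\vartheta_i(k)\to0$. Along the steps at which $v_i$ communicates, $u_i(k)\to\Delta_i\kappa$. Thus
\[
0=-\kappa_i\Delta_i\kappa=\sum_{j=0}^n\big(|a_{ij}|-\kappa_i\kappa_ja_{ij}\big).
\]
Every term is nonnegative, so every term vanishes, which is \textbf{C1}.
\end{proof}

It remains to compare \eqref{eq:gain} with the gain conditions of \cite{Shi}. Write $N=Ph$ and $g=1+(1+\alpha)\eps$, and let $\varphi$ be the smallest positive entry of $\Phi^*=(1+\eps)I-\beta\tau L$.

\begin{theorem}[{\cite[Theorem 5.5]{Shi}}]\label{thm:shi}
Suppose that, for some $\alpha>1$,
\begin{gather}
\sqrt{\frac{1+\alpha}{b_m}}<\beta\le\frac1{\tau d_M},\label{eq:old1}\\
\alpha>g^{N-1},\qquad\beta>\frac{\alpha^{N/(N-1)}-1}{\tau b_m\varphi^{N-1}},\label{eq:old2}
\end{gather}
where \eqref{eq:old2} is omitted if $N=1$. Then system \eqref{eq:model} with protocol \eqref{eq:protocol} achieves bipartite tracking if and only if \textbf{C1} and \textbf{C2} hold.
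\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main} and Lemma~\ref{lem:max}, it suffices to show under \textbf{C2} that $\beta^2b_m\nu^{P-1}>2N$. By \eqref{eq:old1} we have $\beta^2b_m>2$, which settles the case $N=1$.

Let $N\ge2$. The diagonal entry of $\Phi^*$ at a follower that hears the leader is positive and at most $1+\eps-\eps\beta^2b_m<1$. The off-diagonal entries are $\beta\tau|a_{ij}|\le|a_{ij}|/d_M$. Hence $\varphi\le\nu\le1$, and \eqref{eq:old2} gives
\begin{equation}\label{eq:compare}
\beta^2b_m\nu^{P-1}\ge\beta^2b_m\varphi^{N-1}>\frac{\alpha^{N/(N-1)}-1}{\eps}>\frac{g^N-1}{\eps}\ge\frac{N(g-1)}{\eps}>2N .
\end{equation}
This is the required inequality.
\end{proof}

\begin{remark}\label{rem:sharp}
Conditions \eqref{eq:old1} and \eqref{eq:old2} are (5.7) and (5.17) of \cite{Shi}. The statement of Theorem~5.5 there points to (5.8) instead of (5.17). However, (5.8) is a norm comparison that follows from (5.7), and the proof invokes Lemma~5.4, which assumes (5.17).

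Some condition involving $h$ is in fact needed. Take one follower in $\mathscr{V}_2$ with $a_{10}=-1$, so that $\mu=1$. Let it communicate at the multiples of $h$, and let $\beta\tau=1$, so that $\eps=\beta^{-2}$. Over one period, $(e,f)^T$ is multiplied by
\[
\begin{pmatrix}1-(h-1)\eps&\tau\\-1/\beta&0\end{pmatrix},
\]
whose characteristic polynomial takes the value $2-(h-2)\eps$ at $-1$. If $\beta^2\le(h-2)/2$, there is an eigenvalue in $(-\infty,-1]$ and tracking fails. The choice $\alpha=\beta=2$, $h=10$ shows that \eqref{eq:old1} alone does not suffice. Letting $h$ grow shows that the constant $2$ in \eqref{eq:gain} cannot be replaced by any constant below $1/2$.
\end{remark}

\begin{example}
Consider the path $v_0\to v_1\to v_2\to v_3$ with weights $\pm1$ satisfying \textbf{C1}, and take $h=2$ and $\tau=0.02$. Then $d_M=b_m=1$, $P=3$ and $w=(1,2,3)^T$, so Theorem~\ref{thm:main} gives tracking for $\sqrt{12}<\beta\le50$. For $\beta=35$ we have $\varphi<0.31$, and so $\beta^2b_m\varphi^{5}<4<12=2N$. By \eqref{eq:compare}, no $\alpha$ satisfies \eqref{eq:old2}. Thus \eqref{eq:gain} is strictly weaker than \eqref{eq:old1}--\eqref{eq:old2}.
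\end{example}

\section{Bipartite tracking of asynchronous MASs with a static leader}\label{sec:4}

In this section $x_0$ is constant and $\vartheta_0=0$.

\subsection{The case of first-order agents}

Let $x_i(k+1)=x_i(k)+\tau u_i(k)$ with $u_i(k)=\psi S_{ii}(k)\Delta_ix(k)$. Bipartite tracking now means that $e(k)\to0$ for all initial states.

\begin{theorem}[{cf.\ \cite[Theorem 3.3]{Shi}}]\label{thm:first}
If $0<\psi\le1/(\tau d_M)$, then bipartite tracking is achieved if and only if \textbf{C1} and \textbf{C2} hold.
\end{theorem}

\begin{proof}
\emph{\underline{Sufficiency}}: With $\eta=\tau\psi$ we have $e(k+1)=M(k)e(k)$. By Lemma~\ref{lem:clock}, $|e(k)|\le cW(k)$ implies $|e(k+1)|\le c\big(1-\frac{\eta}{h\mu}\big)W(k+1)$, so $e(k)\to0$.

\emph{\underline{Necessity}}: The argument of Theorem~\ref{thm:main} applies, since $\tau u_i(k)=x_i(k+1)-x_i(k)\to0$, while $u_i(k)\to\psi\Delta_i\kappa$ along the steps at which $v_i$ communicates.
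\end{proof}

\subsection{The case of second-order agents}

Consider system \eqref{eq:model} with $\gamma>0$ and
\begin{equation}\label{eq:damped}
u_i(k)=-\gamma\vartheta_i(k)+S_{ii}(k)\Delta_ix(k).
\end{equation}
This is protocol (4.4) of \cite{Shi}, from which the error system there is derived. Formula (4.3) of \cite{Shi} also switches off the damping at silent steps, and we make no claim about that variant.

\begin{theorem}[{cf.\ \cite[Theorem 4.3]{Shi}}]\label{thm:static}
If $2\sqrt{d_M}\le\gamma<2/\tau$, then protocol \eqref{eq:damped} achieves bipartite tracking if and only if \textbf{C1} and \textbf{C2} hold.
\end{theorem}

\begin{proof}
\emph{\underline{Sufficiency}}: Put $\sigma=\gamma\tau/2\in(0,1)$, $\eta=4/\gamma^2\le1/d_M$ and $z=e+2f/\gamma$. By \eqref{eq:gauge},
\[
e(k+1)=(1-\sigma)e(k)+\sigma z(k),\qquad z(k+1)=(1-\sigma)z(k)+\sigma M(k)e(k).
\]
Let $m_i=\max\{|e_i|,|z_i|\}$, and suppose that $m(k_0)\le cw$. Since $M(k)w\le w$, this bound holds for all $k\ge k_0$. For such $k$, the number $|[M(k)e(k)]_i|$ equals $|e_i(k)|$ if $v_i$ is silent, and is at most $c(w_i-\eta)$ if $v_i$ communicates. Hence
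\begin{equation}\label{eq:persist}
m_i(k+1)\le\max\{m_i(k),\,c(w_i-\eta)\}.
\end{equation}
Follower $v_i$ communicates at some step $k\in[k_0,k_0+h)$, and then $|z_i(k+1)|\le c(w_i-\sigma\eta)$. One step later, $m_i(k+2)\le c(w_i-\theta)$ with $\theta=\sigma^2(1-\sigma)\eta$. This bound persists by \eqref{eq:persist}. Thus $m(k_0+h+1)\le c(1-\theta/\mu)w$. Since $w>0$, we may start at $k_0=0$ and iterate to get $m(k)\to0$.

\emph{\underline{Necessity}}: The argument of Theorem~\ref{thm:main} applies unchanged.
\end{proof}

\section{Products of sub/super-stochastic matrices}\label{sec:5}

The preceding proofs do not use the product bound of \cite{Shi}, but it too has a short proof.

\begin{theorem}\label{thm:product}
Let $F_1,\ldots,F_q$ be nonnegative $n\times n$ matrices with positive diagonals, with all row sums at most $g$, and with all positive entries at least $\varphi\ge0$. Let $c<g$. Suppose that for each $i$ there are $j$ and $s_1<s_2$ with $[F_{s_1}\one]_j\le c$ and $[F_{s_2}]_{ij}>0$. Then
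\[
\|F_q\cdots F_1\|_\infty\le g^q-(g-c)\varphi^{q-1}.
\]
\end{theorem}

\begin{proof}
Every term of the telescoping sum
\[
g^q\one-F_q\cdots F_1\one=\sum_{s=1}^qg^{s-1}F_q\cdots F_{s+1}\,(g\one-F_s\one)
\]
is nonnegative. Using the entry $[F_{s_2}]_{ij}$ and diagonal entries of the other factors, we get $[F_q\cdots F_{s_1+1}]_{ij}\ge\varphi^{q-s_1}$. Since $\varphi\le g$, entry $i$ of the term $s=s_1$ is at least $g^{s_1-1}\varphi^{q-s_1}(g-c)\ge(g-c)\varphi^{q-1}$.
\end{proof}

When the bound is less than one, so are all row sums and the spectral radius of the product. This is \cite[Theorem~2.8]{Shi}. The case $g=1$, $\varphi>0$ gives \cite[Theorem~2.4(2)]{Shi}.

\section{Conclusion}\label{sec:6}

The asynchronous tracking theorem of \cite{Shi} for an active leader has been derived from a maximum principle and a one-step contraction. The weight of each follower combines its entry of $L^{-1}\one$ with the time left until its next communication, and this removes the need to estimate matrix products. For a fixed, structurally balanced digraph with all followers reachable, and with $\beta\tau d_M\le1$, the resulting lower bound on the gain grows like $\sqrt h$. By Remark~\ref{rem:sharp}, this order cannot be improved in general. The best constant in \eqref{eq:gain} lies between $1/2$ and $2$, and we have not determined it.

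\begin{thebibliography}{10}

\bibitem{Altafini} C.~Altafini, \emph{Consensus problems on networks with antagonistic interactions}, IEEE Trans. Automat. Control, 58 (2013), pp.~935--946.

\bibitem{Cao} M.~Cao, A.~S. Morse, and B.~D.~O. Anderson, \emph{Reaching a consensus in a dynamically changing environment: A graphical approach}, SIAM J. Control Optim., 47 (2008), pp.~575--600.

\bibitem{Shi} L.~Shi, W.~X. Zheng, J.~Shao, and Y.~Cheng, \emph{Sub/super-stochastic matrix with applications to bipartite tracking control over signed networks}, arXiv:2004.01867, 2020; journal version in SIAM J. Control Optim., 59 (2021).

\bibitem{Shao} J.~Shao, W.~X. Zheng, L.~Shi, and Y.~Cheng, \emph{Bipartite tracking consensus of generic linear agents with discrete-time dynamics over cooperation-competition networks}, IEEE Trans. Cybern., 51 (2021).

\bibitem{ShiOpinion} L.~Shi, Y.~Cheng, J.~Shao, X.~Wang, and H.~Sheng, \emph{Leader-driven opinion dynamics in signed social networks with asynchronous trust/distrust level evolution}, arXiv:2007.09561, 2020.

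\bibitem{CM} D.~Chazan and W.~Miranker, \emph{Chaotic relaxation}, Linear Algebra Appl., 2 (1969), pp.~199--222.

\bibitem{BT} D.~P. Bertsekas and J.~N. Tsitsiklis, \emph{Neuro-Dynamic Programming}, Athena Scientific, Belmont, MA, 1996.

\bibitem{Azimzadeh} P.~Azimzadeh, \emph{A fast and stable test to check if a weakly diagonally dominant matrix is a nonsingular M-matrix}, Math. Comp., 88 (2019), pp.~783--800.

\bibitem{Briat1} C.~Briat, \emph{Dwell-time stability and stabilization conditions for linear positive impulsive and switched systems}, arXiv:1608.02741, 2016.

\bibitem{Briat2} C.~Briat, \emph{Hybrid $L_\infty\times\ell_\infty$-performance analysis and control of linear time-varying impulsive and switched positive systems}, arXiv:2005.01771, 2020.

\end{thebibliography}

\end{document}
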